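# Exact bias correction for distance sampling of arbitrary point patterns

Claude

*Autonomous unpublished manuscript*

Distance methods estimate the intensity λ of a planar point process from a fixed number of objects near a random point. Their usual estimators are biased when the process is not Poisson. We show that the bias can be removed exactly, without a model, using only the distances and bearings of the $n\ge2$ nearest objects. The estimators are explicit and non-negative, and are unbiased for every simple, almost surely non-empty stationary process of finite intensity. Edge-corrected forms are design-unbiased for every finite pattern in any known bounded open region. One of the estimators is consistent for every ergodic process, and for a Poisson process in the whole plane it has variance $\lambda^2/\{n-O(\log n)\}$. The best unbiased estimator that assumes the Poisson model has variance $\lambda^2/(n-2)$. Two classical kinds of data admit no such correction. No function of the $n$ distances alone is unbiased for all isotropic processes. No estimator based on a 'wandering quarter' chain, with cone semi-angle below $\pi/2$, is consistent for all isotropic, finitely dependent processes.

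*Keywords:* design-unbiased estimation; edge effect; forestry; intensity estimation; $k$-tree sampling; nearest neighbour; stationary point process; wandering quarter sampling

## 1. Introduction

Foresters and ecologists use distance methods because the number of objects to be measured is fixed in advance, however dense or sparse the population may be. The drawback is that the estimators are derived for a Poisson process (Eberhardt 1967; Pollard 1971), and real populations are clustered or regular. Attempts to reduce the resulting bias include combining different distances (Diggle 1975; Byth 1982), reconstructing the pattern by simulation (Nothdurft *et al.* 2010), and fitting frailty or negative binomial models (Magnussen 2015; Huang *et al.* 2026). None of these guarantees unbiasedness for a general pattern.

Hall, Melville and Welsh (2001) examined the wandering quarter method of Catana (1963), which needs just one random starting point. From there the observer steps repeatedly to the nearest object in a cone of fixed direction and semi-angle θ. They identified two obstacles to its use, the boundary of the region and departures from the Poisson model, and treated both by simulation. Their second correction requires a model for the process, and depends noticeably on the model chosen. In one of their experiments the true intensity was 4, and the mean of the corrected estimator ranged from 2.92 to 4.53. They also doubted that the chain carries enough information to fit the model. This raises a question. Can one random point and $n$ measured objects yield an estimator that has neither bias, needs no model, and keeps the Poisson efficiency of the wandering quarter?

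In this paper we show that they can, but not with the wandering quarter itself. The objects to measure are the $n$ nearest to the random point, a design known in forestry as $k$-tree sampling. Let $R_1<\dots<R_n$ be their distances and $\Theta_1,\dots,\Theta_n$ their bearings. Our simplest estimator is

$$
\hat\lambda_{\rm U}=\frac1{\pi R_n^2}\sum_{i=1}^{n-1}\Big\{1-\frac{R_i}{R_n}\cos(\Theta_i-\Theta_n)\Big\}. \tag{1.1}
$$

Without the cosines this is the classical Poisson estimator. With them it is exactly unbiased, whatever the dependence between the objects. A refinement of (1.1) is also asymptotically efficient for a Poisson process in the plane, and both estimators have exact edge corrections.

The closest earlier work is that of Kleinn and Vilčko (2006). They obtained a design-unbiased estimator for $k$-tree sampling by computing the area of each sampled tree's inclusion zone. This requires mapping many trees outside the sample, so the fixed workload is lost. The Voronoi estimator of Ord (1978) likewise needs all the neighbours of a cell. Other unbiased methods change the design: Fehrmann *et al.* (2012) sample the vertices of a triangle in a triangulation, and Ducey (2018) samples objects ordered along a line. To our knowledge, no estimator using only the $n$ nearest objects has previously been shown to be unbiased for general planar patterns. Two of our ingredients are familiar. It is standard to view an unbiased estimator as spreading each object's unit mass over the possible sample locations (Gregoire and Valentine 2008), and Jacobian factors preserve mass in transformation density estimators (Wand *et al.* 1991). The new point is that there is a change of variable whose Jacobian can be read off from the sample.

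We work in two settings. In the first, the objects form a stationary point process in $\mathbb R^2$ and the starting point $P_0$ is the origin. Throughout, 'stationary process' includes the assumptions that the process is simple, is almost surely non-empty and has finite intensity λ. In the second setting the objects are a fixed finite subset of a bounded open region $W$, and $P_0$ is uniformly distributed on $W$.

Section 2 introduces the estimators and Section 3 their edge corrections. Section 4 states the theorems, including the two impossibility results. Section 5 works through an example, and proofs are in the Appendix.

## 2. Methodology

### 2.1. Estimators

Let $P_1,P_2,\dots$ be the objects in order of distance from $P_0$. Ties have probability zero in both settings. Put $V_i=\pi R_i^2$ and

$$
J_{ij}=1-(R_i/R_j)\cos(\Theta_i-\Theta_j),\qquad i<j,
$$

so that $0<J_{ij}<2$. Choose constants $c_2,\dots,c_n\ge0$ with sum 1, and bounded probability densities $K_2,\dots,K_n$ on $[0,1]$. Give $P_i$ the weight

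$$
w_i=\sum_{j=i+1}^n c_j\,w_{ij},\qquad w_{ij}=V_j^{-1}K_j(V_i/V_j)\,J_{ij}. \tag{2.1}
$$

We estimate λ by $\sum_i w_i$. More generally, suppose each object $p$ carries a mark $m(p)$, such as basal area or timber volume. We estimate the total mark per unit area by

$$
\hat\tau=\sum_{i=1}^{n-1}w_i\,m(P_i). \tag{2.2}
$$

The choice $c_n=1$, $K_n\equiv1$ gives (1.1). To see why it works, fix an object $p$ and regard $R_n=R_n(x)$ as a function of the starting point $x$. The map $x\mapsto(x-p)/R_n(x)$ takes the set of locations at which $p$ receives weight one-to-one onto the unit disc. That set cannot be determined from the sample. However, when $p=P_i$ the Jacobian of the map at $P_0$ is $J_{in}/R_n^2$, which can.

The bearing $\Theta_n$ enters every term of (1.1), and this costs some efficiency. We recover the loss by spreading its role over the other objects. For $n\ge3$, take $c_2=0$ and $c_jK_j(t)$ proportional to $j/(n+1-jt)$ for $j\ge3$. This gives

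$$
\hat\lambda_{\rm E}=\frac1{L_n}\sum_{j=3}^n\sum_{i=1}^{j-1}\frac{j\,J_{ij}}{(n+1)V_j-jV_i},\qquad L_n=\sum_{j=3}^n\log\frac{n+1}{n+1-j}. \tag{2.3}
$$

Neither $\hat\lambda_{\rm U}$ nor $\hat\lambda_{\rm E}$ involves a pilot estimator or a choice of scale.

### 2.2. Properties of estimators

For a Poisson process, $V_n$ is complete and sufficient for λ. Hence

$$
\hat\lambda_{\rm P}=(n-1)/V_n
$$

has the least variance, $\lambda^2/(n-2)$, among functions of the $n$ nearest objects that are unbiased under that model. It has the same distribution as the unbiased estimator of Hall *et al.* (2001) for a chain of $n$ steps with $\theta\le\pi/4$. (For wider cones the steps are dependent; see Ghosh *et al.* 2024.) We shall show that, relative to this benchmark, $\hat\lambda_{\rm U}$ has efficiency exactly $4/5$ and $\hat\lambda_{\rm E}$ has efficiency tending to 1.

For other processes the variance depends on the degree of clustering. When $n\ge3$ both estimators are bounded by a multiple of $V_3^{-1}$. Their variances are therefore finite if the third-order product density is bounded, since then $P(V_3\le v)=O(v^3)$.

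### 2.3. Transects and confidence intervals

If large values of $n$ are inconvenient, one may keep $n$ small and average the estimator over equally spaced stations on a line through $P_0$. This still uses only one random point, and the average is unbiased for every stationary process. For a mixing process it converges almost surely to λ, by the ergodic theorem, even when $n=2$.

For a fixed pattern in $W$, independent starting points give independent, bounded, unbiased replicates of the estimator in Section 3. Unless their variance is zero, Student intervals therefore have asymptotically correct coverage as the number of starting points grows. Intervals of this kind built on a biased estimator have coverage tending to zero.

## 3. Exact correction for edge effects

The region $W$ need not be convex or connected. Fix a maximum search radius $\ell\in(0,\infty]$. For an object $p$ and a unit vector $u$, let $b(p,u)$ be the smaller of $\ell$ and the distance from $p$ to the first boundary point of $W$ in direction $u$. Put

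$$
a(p)=\tfrac12\int b(p,u)^2\,du,
$$

where $du$ denotes angular measure. For convex $W$, this is the area of the part of $W$ within distance $\ell$ of $p$.

Let $a_i=a(P_i)$, and let $b_i$ be the value of $b(P_i,u)$ for the direction from $P_i$ through $P_0$. A similar measurement is made in the walkthrough method of Ducey *et al.* (2004). Put $r_{ij}=\min(R_j,b_i)$, taking $R_j=\infty$ if fewer than $j$ objects lie within distance $\ell$ of $P_0$. In (2.1), replace $w_{ij}$ by

$$
w_{ij}^W=I(R_i<r_{ij})\,\frac{b_i^2}{a_i\,r_{ij}^2}\,K_j\Big(\frac{R_i^2}{r_{ij}^2}\Big)\times
\begin{cases}J_{ij}&\text{if }R_j<b_i,\\ 1&\text{otherwise.}\end{cases} \tag{3.1}
$$

The sum in (2.2) is now over the objects actually found. If $P_i$ is at least $\ell$ from the boundary and $R_j<\ell$, then $w_{ij}^W=w_{ij}$. The correction requires knowledge of the boundary, but no further objects. It also deals exactly with searches abandoned at radius $\ell$, a form of censoring that Huang *et al.* (2026) treat parametrically for point-centred quarter sampling.

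## 4. Theoretical properties

We begin with bias. Taking $m\equiv1$ in the following theorem gives the result for intensity.

**Theorem 4.1.** *Let $n\ge2$, and let $c_j$ and $K_j$ be as in Section 2.1.*

*(i) Suppose the marked objects form a stationary process, with $E\sum_{p\in[0,1)^2}|m(p)|<\infty$. Then*

$$
E(\hat\tau)=E\sum_{p\in[0,1)^2}m(p). \tag{4.1}
$$

*(ii) Let the objects be any finite subset of a bounded open set $W$, let $P_0$ be uniform on $W$, and use the weights (3.1). Then*

$$
E(\hat\tau)=|W|^{-1}\sum_p m(p). \tag{4.2}
$$

Part (i) does not require isotropy, ergodicity or second moments. Next we address accuracy, for processes in the whole plane.

**Theorem 4.2.** *(i) For every ergodic stationary process, $E|\hat\lambda_{\rm U}-\lambda|\to0$ and $E|\hat\lambda_{\rm E}-\lambda|\to0$ as $n\to\infty$.*

*(ii) For a homogeneous Poisson process and $n\ge3$,*

$$
\operatorname{var}(\hat\lambda_{\rm U})=\frac{5\lambda^2}{4(n-2)}, \tag{4.3}
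$$

$$
\frac{\lambda^2}{n-2}\le\operatorname{var}(\hat\lambda_{\rm E})\le\frac{\lambda^2}{n-2}+\frac{C\lambda^2\log n}{n^2}, \tag{4.4}
$$

*where $C$ is an absolute constant.*

Result (4.4) says that $\hat\lambda_{\rm E}$ has deficiency $O(\log n)$, in the sense of Hodges and Lehmann (1970). If the process happens to be Poisson, insisting on unbiasedness for all stationary processes wastes at most a multiple of $\log n$ of the $n$ objects. We do not claim that the logarithm is necessary.

Our next result shows that the bearings cannot be dispensed with. It explains why the search for a universally unbiased formula in the ordered distances has not succeeded.

**Theorem 4.3.** *For no $n\ge1$ is there a Borel function $f$ such that $E\{f(R_1,\dots,R_n)\}=\lambda$ for every isotropic stationary process. The same holds with 'ergodic' in place of 'isotropic'.*

Under isotropy $\Theta_1$ is uniform and independent of $R_1$. Thus no universally unbiased estimator can be based on the position of the nearest object alone, and the condition $n\ge2$ in Theorem 4.1(i) is best possible.

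Finally we return to the wandering quarter. Given a unit vector $e$, let $C_e$ be the closed cone of vectors within angle θ of $e$. The chain starts at $Q_0=P_0$, and $Q_{i+1}$ is the object nearest to $Q_i$ in $(Q_i+C_e)\setminus\{Q_i\}$. A process is *finitely dependent* if its restrictions to any two sets more than some fixed distance apart are independent.

**Theorem 4.4.** *Let $0<\theta<\pi/2$, $0<\lambda<\lambda'<\infty$ and $\epsilon>0$. On one probability space there exist a Poisson process Π of intensity λ and an isotropic, finitely dependent stationary process Ξ of intensity $\lambda'$ with the following property. With probability at least $1-\epsilon$, the infinite chains from the origin in Π and in Ξ coincide for every direction $e$.*

Suppose an estimator computed from the chain is consistent for Poisson processes. Under Ξ it then approaches λ, rather than $\lambda'$, on an event of probability at least $1-\epsilon$. Hence no correction, bootstrap or otherwise, makes the method consistent over this class of processes, even if the direction is randomized. By contrast, Theorems 4.1(i) and 4.2(i) apply to Ξ. Like the example of Baddeley and Silverman (1984) for second-order methods, Ξ is artificial. It shows that the model assumptions in the correction of Hall *et al.* (2001) cannot be replaced by isotropy and short-range dependence.

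## 5. An example

A randomly translated unit square lattice, for which $\lambda=1$, provides a direct check. Take $n=2$. By symmetry we may suppose that $P_0=(x,y)$ is uniform on the triangle $0<y<x<\frac12$, with $P_1=(0,0)$ and $P_2=(1,0)$. Write $1-x=r\cos\phi$ and $y=r\sin\phi$. The triangle becomes

$$
0<\phi<\pi/4,\qquad (2\cos\phi)^{-1}<r<(\cos\phi+\sin\phi)^{-1},
$$

and we have $R_2=r$ and $J_{12}=r^{-1}\cos\phi$. Therefore

$$
E(\hat\lambda_{\rm P})=\frac8\pi\int_0^{\pi/4}\log\frac2{1+\tan\phi}\,d\phi=\log2,
$$

$$
E(\hat\lambda_{\rm U})=\frac8\pi\int_0^{\pi/4}\cos\phi\,(\cos\phi-\sin\phi)\,d\phi=1.
$$

The classical estimator is too small by 31% on average, and recording one angle removes the bias entirely.

## Appendix: Proofs

### A.1. Proof of Theorem 4.1

**Lemma.** *Let $r:[0,\infty)\to(0,\infty)$ be Lipschitz with constant 1, and suppose $r(\rho)\le\rho$ for some ρ. For any probability density $K$ on $[0,1]$,*

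$$
\int_0^\infty I\{\rho<r(\rho)\}\,K\Big\{\frac{\rho^2}{r(\rho)^2}\Big\}\Big\{1-\frac{\rho\,r'(\rho)}{r(\rho)}\Big\}\frac{\rho\,d\rho}{r(\rho)^2}=\frac12. \tag{A.1}
$$

*Proof.* The function $\rho-r(\rho)$ is continuous and non-decreasing. Hence $\{\rho<r(\rho)\}$ is a bounded interval $[0,\rho_*)$, and $r(\rho_*)=\rho_*$. On $[0,\rho_*]$ the function $t=\rho^2/r^2$ is Lipschitz, and almost everywhere $t'=2\rho r^{-2}(1-\rho r'/r)>0$. Thus $t$ increases from 0 to 1, and the integral equals $\frac12\int_0^1K(t)\,dt$. □

By linearity it suffices to treat a single $j$, with $c_j=1$. Let $w_p(x)\ge0$ be the weight given to the object $p$ when the starting point is $x$. Fix a unit vector $u$, and put $x=p+\rho u$ and $r(\rho)=R_j(x)$. This function is Lipschitz with constant 1, and is positive because $j\ge2$.

Ties occur only on the countably many bisectors of pairs of objects. So for almost every $u$ they occur for only countably many ρ. At any other ρ, we have $\rho<r(\rho)$ if and only if $p=P_i$ for some $i<j$. In that case $R_i=\rho$ and

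$$
r'(\rho)=u\cdot(x-P_j)/R_j=\cos(\Theta_i-\Theta_j).
$$

Consequently $1-\rho r'/r=J_{ij}$, and the integrand in (A.1) is $\pi\rho\,w_p(p+\rho u)$.

Consider part (i). For fixed $u$, the law of $\sup_p p\cdot u\in(-\infty,\infty]$ is invariant under translation, so the supremum is almost surely infinite. By Fubini's theorem, with probability 1 it is infinite for almost every $u$. For such $u$ the half-plane $\{y:(y-p)\cdot u>0\}$ contains infinitely many objects. The open discs of radius ρ centred at $p+\rho u$ increase to this half-plane, so $r(\rho)\le\rho$ for large ρ. Applying the lemma and integrating over $u$, we find that almost surely

$$
\int_{\mathbb R^2}w_p(x)\,dx=1\quad\text{for every object }p. \tag{A.2}
$$

Let $U_z=z+[0,1)^2$ for $z\in\mathbb Z^2$. For non-negative marks, stationarity gives

$$
E(\hat\tau)=\sum_zE\sum_{p\in U_z}m(p)\int_{U_0}w_p(x)\,dx=\sum_zE\sum_{p\in U_0}m(p)\int_{U_{-z}}w_p(x)\,dx .
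$$

Together with (A.2) this proves (4.1). General marks are handled by taking positive and negative parts.

For part (ii), note that $b=b(p,u)$ is constant along the ray. Apply the lemma to $r(\rho)=\min\{R_j(p+\rho u),b\}$, which is positive, bounded and Lipschitz with constant 1. Its derivative is as before where $R_j<b$, and is zero where $R_j>b$. Equality holds for only finitely many ρ. Hence, by (3.1),

$$
\int_0^\infty w_p(p+\rho u)\,\rho\,d\rho=\frac{b(p,u)^2}{2a(p)} .
$$

The right-hand side integrates over $u$ to 1. The weight vanishes unless $\rho<b$, and in that case $x\in W$. Therefore $\int_Ww_p(x)\,dx=1$, and (4.2) follows.

### A.2. Proof of Theorem 4.2(i)

Let $M_r=r^{-2}\sum_p\delta_{p/r}$. By the ergodic theorem for point processes (Daley and Vere-Jones 2008, Section 12.2), $M_r(A)\to\lambda|A|$ almost surely as $r\to\infty$, for each rectangle $A$ with a corner at the origin. Taking sums and differences of rational rectangles, we see that almost surely $M_r$ converges vaguely to λ times Lebesgue measure.

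Fix $\delta\in(0,\frac12)$. The functions $z\mapsto(1-z\cdot v)/(1-s|z|^2)$, for $|v|=1$ and $0\le s\le1-\delta$, are uniformly bounded and equicontinuous on the closed unit disc. The boundary of the disc has measure zero. Hence almost surely, uniformly in $s$ and $v$,

$$
F_r(s,v)\equiv\frac1\pi\int_{|z|<1}\frac{1-z\cdot v}{1-s|z|^2}\,M_r(dz)\to\lambda\int_0^1\frac{dt}{1-st}.
$$

Now $\hat\lambda_{\rm U}=F_{R_n}(0,P_n/R_n)$, so $\hat\lambda_{\rm U}\to\lambda$ almost surely. The $j$th inner sum in (2.3) equals $sF_{R_j}(s,P_j/R_j)$ with $s=j/(n+1)$. Stirling's formula gives

$$
L_n=n+O(\log n). \tag{A.3}
$$

All terms in (2.3) are non-negative. Keeping only those with $\delta\le s\le1-\delta$, we obtain

$$
\liminf_{n\to\infty}\hat\lambda_{\rm E}\ge\lambda\int_\delta^{1-\delta}\log\frac1{1-s}\,ds .
$$

The right-hand side tends to λ as $\delta\to0$. Thus for either estimator $(\lambda-\hat\lambda)_+\to0$ almost surely, and this quantity is at most λ. By unbiasedness, $E|\hat\lambda-\lambda|=2E(\lambda-\hat\lambda)_+\to0$.

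### A.3. Proof of Theorem 4.2(ii)

By scaling we may take $\lambda=1$. Then $V_i=\xi_1+\dots+\xi_i$, where the $\xi_l$ are independent standard exponential variables. The bearings are independent, uniform and independent of the $\xi_l$. The variables $\cos(\Theta_i-\Theta_j)$, for $i<j$, are uncorrelated, with mean 0 and variance $\frac12$. The ratios $V_i/V_n$ have means $i/n$ and are independent of $V_n$. Therefore

$$
\operatorname{var}(\hat\lambda_{\rm U})=\frac1{n-2}+\frac12E(V_n^{-2})\sum_{i<n}\frac in=\frac1{n-2}+\frac1{4(n-2)},
$$

which is (4.3).

The variable $V_n(\hat\lambda_{\rm E}-\hat\lambda_{\rm P})$ depends only on the ratios and the bearings. It is therefore independent of $V_n$, and by Theorem 4.1 it has mean zero. Hence

$$
\operatorname{var}(\hat\lambda_{\rm E})=(n-2)^{-1}+\operatorname{var}(\hat\lambda_{\rm E}-\hat\lambda_{\rm P}).
$$

All these variances are finite for $n\ge3$. In view of (A.3), it remains to prove that

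$$
\operatorname{var}\{L_n(\hat\lambda_{\rm E}-\hat\lambda_{\rm P})\}=O(\log n). \tag{A.4}
$$

Below, $n$ is large and $C$ denotes a generic absolute constant. Put $N=n+1$, $\nu_i=N-i$ and

$$
D_{ij}=\frac NjV_j-V_i=\sum_ld_{ijl}\,\xi_l,\qquad d_{ijl}=\frac Nj\,I(l\le j)-I(l\le i)\ge0 .
$$

Then $E(D_{ij})=\nu_i$, and the terms of $L_n\hat\lambda_{\rm E}$ are $J_{ij}/D_{ij}$. Since $D_{ij}\ge\nu_jV_j/j$, the terms with $3\le j\le8$ have total $L^2$ norm $O(n^{-1})$. The other terms sum to $Y-Z$, where

$$
Y=\sum_{j\ge9}\sum_{i<j}\frac1{D_{ij}},\qquad Z=\sum_{j\ge9}\sum_{i<j}\frac{R_i\cos(\Theta_i-\Theta_j)}{R_j\,D_{ij}} .
$$

*Step 1: moments of $D_{ij}$ for $j\ge9$.* If $j-i\le8\nu_j$, then $\nu_i\le9\nu_j$ and so $D_{ij}/\nu_i\ge V_j/(9j)$. Otherwise $j-i\ge9$ and $\nu_i\le2(j-i)$, so $D_{ij}/\nu_i\ge(V_j-V_i)/\{2(j-i)\}$. The average of $k\ge9$ standard exponential variables has eighth negative moment $k^8/\{(k-1)\cdots(k-8)\}\le C$. Thus

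$$
E\{(\nu_i/D_{ij})^8\}\le C. \tag{A.5}
$$

In particular,

$$
E(Z^2)\le C\sum_{i<j}\nu_i^{-2}\le C\log n. \tag{A.6}
$$

Next, because $(j-i)/j\le\nu_i/N$ and $N\le j+\nu_i$,

$$
\nu_i^{-2}\sum_ld_{ijl}^2=\frac{i\,\nu_j^2+(j-i)N^2}{j^2\nu_i^2}\le\frac2j+\frac1{\nu_i}.
$$

The fourth central moment of $D_{ij}$ is at most $9(\sum_ld_{ijl}^2)^2$. Apply the identity $y^{-2}-1=(1-y)(y^{-2}+y^{-1})$ to $y=D_{ij}/\nu_i$. The Cauchy–Schwarz inequality and (A.5) then give

$$
\|D_{ij}^{-2}-\nu_i^{-2}\|_2\le C\nu_i^{-2}\,(j^{-1/2}+\nu_i^{-1/2}). \tag{A.7}
$$

*Step 2: a deterministic sum.* Let $g_l=\sum_{1\le i<j\le n}d_{ijl}\,\nu_i^{-2}$. Then $g_l=\sum_{j=l}^n e_j$, where

$$
e_j=\frac Nj\sum_{i<j}\frac1{\nu_i^2}-\frac{\nu_j-1}{\nu_j^2}.
$$

The telescoping identity

$$
\sum_{i\le j}\frac1{\nu_i(\nu_i+1)}=\frac j{N\nu_j} \tag{A.8}
$$

allows us to write

$$
e_j=\frac Nj\Big\{\sum_{i<j}\frac1{\nu_i^2(\nu_i+1)}-\frac1{\nu_j(\nu_j+1)}\Big\}+\frac1{\nu_j^2}.
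$$

Both terms within the braces lie in $[0,\nu_j^{-2}]$. Hence $|e_j|\le2N/(j\nu_j^2)=2\nu_j^{-2}+2(j\nu_j)^{-1}$. Summing over $j<l$ shows that $|g_l-g_1|\le C(\nu_l^{-1}+n^{-1}\log n)$. Also $\sum_lg_l=\sum_{i<j}\nu_i^{-1}=n+O(\log n)$. These two facts imply that $g_1=1+O(n^{-1}\log n)$, and so

$$
|g_l-1|\le C(\nu_l^{-1}+n^{-1}\log n). \tag{A.9}
$$

*Step 3: the gradient of $Y$.* Write $\partial_l=\partial/\partial\xi_l$, so that $\partial_lY=-\sum_{j\ge9}\sum_{i<j}d_{ijl}D_{ij}^{-2}$. Pairs with $j\le8$ contribute $O(n^{-1})$ to $g_l$. Therefore, by (A.7),

$$
\|\partial_lY+g_l\|_2\le Cn^{-1}+C\sum_{i<j}d_{ijl}\,\nu_i^{-2}(j^{-1/2}+\nu_i^{-1/2}).
$$

Since $d_{ijl}=0$ unless $j\ge l$, the terms involving $j^{-1/2}$ total at most $g_l\,l^{-1/2}$. Those involving $\nu_i^{-1/2}$ with $i<l$ total at most $g_l\,\nu_l^{-1/2}$. When $i\ge l$ we have $d_{ijl}=\nu_j/j$, so by (A.8) the remaining terms total at most

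$$
\sum_j\frac{\nu_j^{1/2}}j\sum_{i<j}\nu_i^{-2}\le\frac2N\sum_j\nu_j^{-1/2}\le4N^{-1/2}.
$$

Combining these bounds with (A.9) gives

$$
\|\partial_lY+1\|_2\le C(l^{-1/2}+\nu_l^{-1/2}).
$$

For $Y_0=L_n\hat\lambda_{\rm P}$ we have $\partial_lY_0=-L_n(n-1)V_n^{-2}$, and so $\|\partial_lY_0+1\|_2\le Cn^{-1/2}$ by (A.3).

*Step 4.* The Poincaré inequality for independent standard exponential variables states that $\operatorname{var}(F)\le4\sum_lE\{(\partial_lF)^2\}$ for smooth, square-integrable $F$ (see Bobkov and Ledoux 1997). Hence

$$
\operatorname{var}(Y-Y_0)\le C\sum_{l=1}^n(l^{-1}+\nu_l^{-1})\le C\log n.
$$

This and (A.6) prove (A.4).

### A.4. Proof of Theorem 4.3

Suppose $f$ exists. Let $k$ be the least integer such that $f$ agrees almost everywhere on $\{0<r_1<\dots<r_n\}$ with a Borel function $g$ of $r_1,\dots,r_k$. A constant cannot be unbiased for all Poisson processes, so $k\ge1$.

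Let Ω be the set of pairs $(a,\rho)$ with $a=(a_1,\dots,a_{k-1})\in(\mathbb R^2)^{k-1}$, $\rho>0$ and $|a_i|<\rho$ for each $i$. Let $h(a,\rho)$ be the value of $g$ at the ordered norms $|a_i|$ followed by ρ. Since $g$ is integrable under a Poisson process, $h$ is locally integrable on Ω. We shall show that $\partial h/\partial\rho=0$ in the sense of distributions. Then $g$ is almost everywhere a function of its first $k-1$ arguments, contradicting the choice of $k$.

Fix a smooth function φ with compact support in Ω. Choose $\kappa\in(0,1)$ such that all $|a_i|\le\kappa t$ whenever $(a,t)$ is in the support. For small $\epsilon>0$, consider finite sets $S$ and $T_0$, with $T=T_0+12\mathbb Z^2$, such that:

(a) $S\subset\{1-\epsilon<|y|<1\}$, and the interior of the convex hull of $S$ contains $\{|y|\le\kappa\}$;

(b) $T\subset\{|y|>1\}$, and the origin is interior to the convex hull of $T\cap\{|y|<1+\epsilon\}$;

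(c) every open disc of radius 4 contains at least $n$ points of $T$.

For suitable cardinalities these conditions define a non-empty open set of configurations $(S,T_0)$. For $B\subseteq S$, and $(a,t)$ in the support of φ, form the periodic pattern

$$
\mathcal P_B=\big(\{a_1,\dots,a_{k-1}\}\cup tB\cup tT_0\big)+12t\,\mathbb Z^2 .
$$

We ignore the null set of cases in which two generators coincide modulo the period. A uniform translation makes $\mathcal P_B$ into an ergodic stationary process. A further uniform rotation makes it isotropic, and does not alter distances from the origin. So under either hypothesis of the theorem,

$$
t^2\int_{[-6,6]^2}f\{R_1(tx),\dots,R_n(tx)\}\,dx=k-1+|B|+|T_0|, \tag{A.10}
$$

where the distances refer to $\mathcal P_B$.

By (c), the $n$ objects nearest to $tx$ are within $4t$ of it. They are therefore translates of $n$ different generators. Hence, for each $t$ and $x$, the generators for which $f\ne g$ in (A.10) form a null set. By Fubini's theorem we may fix $(S,T_0)$ so that (A.10) holds with $g$ in place of $f$, for every $B$ and almost every $(a,t)$.

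Multiply (A.10) by $(-1)^{|B|}$ and sum over $B$. The right-hand sides cancel, since $|S|\ge3$. To evaluate the left-hand side, put

$$
\rho_-(x)=\max_{y\in S}|x-y|,\qquad\rho_+(x)=\min_{y\in T}|x-y|,\qquad G=\{x:\rho_-(x)<\rho_+(x)\}.
$$

Non-trivial translates of the $a_i$ and of $tS$ are at least $5t$ from $tx$, and play no part. Let $y^*$ be a point of $S$ farthest from $x$, and pair each $B\subseteq S\setminus\{y^*\}$ with $B\cup\{y^*\}$. By (a) and convexity, every $a_i$ is nearer to $tx$ than $ty^*$ is. Thus adding $ty^*$ changes the first $k$ distances only if $B$ is empty and $x\in G$. All other pairs cancel.

The set $G$ is open and contains the origin. By (a) and (b), each $x\in G$ satisfies

$$
|x|^2+2\kappa|x|+(1-\epsilon)^2\le\rho_-(x)^2<\rho_+(x)^2\le|x|^2+(1+\epsilon)^2.
$$

Hence $|x|<2\epsilon/\kappa$ and $\rho_\pm(x)=1+O(\epsilon)$ on $G$. Writing $a-tx$ for $(a_i-tx)_{i<k}$, we conclude that for small ε and almost every $(a,t)$ in the support of φ,

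$$
\int_G\big[h\{a-tx,\,t\rho_+(x)\}-h\{a-tx,\,t\rho_-(x)\}\big]\,dx=0 . \tag{A.11}
$$

For $(x,s)$ near $(0,1)$ define

$$
H(x,s)=\iint\varphi(a,t)\,h(a-tx,ts)\,da\,dt=\iint s^{-1}\varphi\Big(a+\frac{\rho x}s,\frac\rho s\Big)h(a,\rho)\,da\,d\rho .
$$

The second form shows that $H$ is smooth. Integrating (A.11) against φ gives

$$
\int_G\big[H\{x,\rho_+(x)\}-H\{x,\rho_-(x)\}\big]\,dx=0.
$$

If $\partial H/\partial s$ were non-zero at $(0,1)$, this integrand would be non-zero and of one sign throughout $G$ for small ε. Therefore

$$
0=\frac{\partial H}{\partial s}(0,1)=-\iint h(a,\rho)\,\frac{\partial}{\partial\rho}\{\rho\,\varphi(a,\rho)\}\,da\,d\rho .
$$

Since $\rho\varphi$ is an arbitrary test function on Ω, the proof is complete.

### A.5. Proof of Theorem 4.4

We construct fences of Poisson points that deflect every chain, and hide extra objects behind them. Choose $\rho>0$ with $(\lambda'-\lambda)\pi\rho^2\le\epsilon$, and let $D$ be the open disc of radius ρ centred at the origin. Put $\eta=\frac14\min(\theta,\frac\pi2-\theta)$. Choose unit vectors $e_1,\dots,e_M$ such that every direction is within angle η of one of them.

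*The fences.* Let $\Lambda_j$ consist of the two segments joining the apex $-r_je_j$ to the ends $\pm r_j\tan(\theta/2)\,e_j^\perp$. Each segment makes angle $\theta/2$ with $e_j$, and $\Lambda_j$ lies in the annulus $r_j\sin(\theta/2)\le|x|\le r_j$. Take $0<r_1<\rho$ and $0<r_{j+1}<r_j\sin(\theta/2)$. Then, for some $\gamma>0$, the sets $\Lambda_1,\dots,\Lambda_M$, $\{0\}$ and $\mathbb R^2\setminus D$ are more than $2\gamma$ apart.

Mark finitely many 'posts' on each $\Lambda_j$, including the apex and both ends, with spacing less than γ. Displace each post by less than δ, and let $\Gamma_j$ be the polygonal line through the displaced posts of $\Lambda_j$. If δ is small enough, the following hold for all such displacements and all $e$ within angle η of $e_j$.

(a) The sets $\Gamma_1,\dots,\Gamma_M$, $\{0\}$ and $\mathbb R^2\setminus D$ are more than γ apart.

(b) Each edge of $\Gamma_j$, directed away from the apex, is a vector in $C_e$ of length less than γ.

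(c) The ends of $\Gamma_j$ lie outside $-C_e$, and every path in $-C_e$ from $\mathbb R^2\setminus D$ to the origin meets $\Gamma_j$.

Property (b) holds because $\theta/2+\eta<\theta$. For (c), measure polar angles from $-e_j$. Along $\Gamma_j$ the angle passes continuously from near $-\pi/2$ to near $\pi/2$, whereas $-C_e$ occupies angles of size at most $\theta+\eta<\pi/2$. Hence $\Gamma_j$ crosses the sector $(-C_e)\cap D$ from one straight side to the other, and separates its vertex from its arc.

We also take δ so small that the open discs of radius δ about the posts are disjoint.

*The process.* Let Π be Poisson with intensity λ. Call a location $y$ *screened* if, after some rotation, $(\Pi-y)\cap D$ consists of exactly one point in each of these small discs. The probability $q$ that $y$ is screened is positive, and does not depend on $y$. Let $\Pi'$ be an independent Poisson process with intensity $(\lambda'-\lambda)/q$. Form Ξ by adding to Π the screened points of $\Pi'$.

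The process Ξ is stationary and isotropic, has intensity $\lambda'$, and has range of dependence at most $2\rho$. The expected number of added points in $D$ is at most ε. Almost surely there are no ties in distance and all chains are infinite. It therefore suffices to show that, if $D$ contains no added point, then no chain in Ξ from the origin visits an added point.

*The chain.* Suppose otherwise, and let $y=Q_i$ be the first added point visited by the chain with direction $e$. Since $C_e$ is a convex cone, the polygonal path $Q_0Q_1\dots Q_i$ lies in $y-C_e$. It starts outside $y+D$. Among the rotated fences about $y$, let Γ be one whose direction is within η of $e$. By (c), the path meets Γ.

Let $[Q_l,Q_{l+1}]$ be the last segment of the path that meets Γ, and let $z$ be a point of intersection. Then $Q_{l+1}$ is not a post of Γ. It is either $y$, or a post of another fence about $y$, or a point outside $y+D$. In each case $|Q_{l+1}-z|>\gamma$, by (a).

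By (c), $z$ is not an end of Γ. So by (b) there is a post $z'\ne z$ of Γ with $z'-z\in C_e$ and $|z'-z|<\gamma$. Since $z-Q_l\in C_e$ and $\theta<\pi/2$, the vector $z'-Q_l$ is a non-zero element of $C_e$. Moreover,

$$
|z'-Q_l|<|z-Q_l|+\gamma<|z-Q_l|+|Q_{l+1}-z|=|Q_{l+1}-Q_l| .
$$

Thus $z'$ is an object in the cone at $Q_l$ that is nearer than $Q_{l+1}$. This contradicts the definition of the chain, and proves the theorem.
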